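# A Short Proof of the Properties of m-A*

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns m-A*, the best-first algorithm for finding the $m$ best solutions in a search graph. Flerova, Marinescu and Dechter (2016) showed that it keeps four properties of A*: soundness and completeness, optimal efficiency, a bound on repeated expansions, and dominance. We derive the whole theorem from one lemma, proved by a few lines of induction, and the classical one-arc adversary argument. The lemma holds for any tie-breaking rule and does not distinguish consistent from inconsistent heuristics. We also observe that the replacement rule that the original paper prescribes for inconsistent heuristics is needed for consistent ones too.

## 1. Introduction

Many optimization tasks call for a ranked list of good solutions. Algorithm m-A* produces one by letting A* run past its first goal while storing up to $m$ paths to each node. Its main guarantees are collected in Theorem 4 of Flerova, Marinescu and Dechter (2016), a paper we refer to as FMD. The difficulty in proving them is that m-A* throws paths away, so an undiscovered solution need not have a prefix in OPEN.

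Two earlier arguments are closest to ours.

- FMD reach the theorem through their Propositions 1–6 and Theorems 5, 8 and 10. They argue separately that discarding is safe, that OPEN meets every undiscovered solution, and that paths to a node are expanded in order. The first of these arguments depends on the other two and splits according to whether the heuristic is consistent.
- A recent analysis of Multi-Solution Jump Point Search (MS-JPS, 2026) first treats a search with no pruning. It then justifies a cap on expansions by locating the first discarded prefix of a solution and carrying substitutes along the remaining arcs. Such a cap is unsafe for general admissible heuristics.

Our contribution is a single statement about the pruned search that does all of this work. A path whose evaluation stays below the current minimum of OPEN has already been selected, or else $m$ paths to the same node, none costlier, have been. Applied to solutions, this gives soundness and completeness. Applied to the paths to one node, it gives the expansion bound. Applied at the last iteration, it gives dominance.

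Section 2 fixes notation. Section 3 defines the algorithm (3.1) and proves the theorem (3.2). Section 4 discusses earlier work and Section 5 concludes. Appendix A treats an optional clean-up step.

## 2. Background

Let $G$ be a directed graph with non-negative arc costs, a start node $s$ and a set of goal nodes. Goals are never expanded, so we take them to have no outgoing arcs. A *path* begins at $s$ and may repeat nodes. We write $g(P)$ for the cost of a path $P$ and $Pe$ for its extension by an arc $e$. A *solution* is a path to a goal. Like FMD, we assume that there are at least $m$ solutions, and we write $C^*_i$ for the cost of the $i^{th}$ best.

Termination requires some finiteness. We assume that out-degrees are finite and that only finitely many nodes are reachable within any given cost. This allows all finite graphs, even with zero-cost cycles, and all locally finite graphs whose arc costs are bounded away from zero.

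A heuristic $h\ge 0$ is *admissible* if $h(v)$ is at most the cost of every route from $v$ to a goal. In particular, it vanishes at goals. All heuristics below are admissible. A heuristic is *consistent* if $h(u)\le c(e)+h(v)$ for every arc $e$ from $u$ to $v$ of cost $c(e)$. For a path $P$ to $v$, put

$$f(P)=g(P)+h(v),\qquad F(P)=\max\{f(P') : P' \text{ is a prefix of } P\},$$

where $P$ counts as its own prefix. The definitions give

$$F(P)=f(P)\quad\text{if $P$ is a solution, or if $h$ is consistent.}\tag{1}$$

As in FMD, a non-goal node is *surely expanded* if some path $P$ to it has $F(P)<C^*_m$.

## 3. Best-First Search for the *M* Best Solutions

### 3.1 m-A*: Definition

We identify each copy of a node with the path that leads to it. A path is *stored* while it is in OPEN or CLOSED.

**Algorithm 1:** m-A*

1. Generate the trivial path at $s$ and put it in OPEN. Let CLOSED be empty.
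2. While OPEN is not empty, *select* a path $Q$ of least $f$ in OPEN, breaking ties in any way, and move it to CLOSED.
   - If $Q$ is a solution, output it. Stop if it is the $m^{th}$ output.
   - Otherwise *expand* its last node: for each arc $e$ from that node to a node $v$, *generate* $Qe$ and handle it as follows.
     - If fewer than $m$ paths to $v$ are stored, put $Qe$ in OPEN.
     - Otherwise, if $Qe$ is strictly cheaper than a costliest stored path to $v$, *evict* that path and put $Qe$ in OPEN.
     - Otherwise *reject* $Qe$.

By induction on its length, no path is generated or selected twice. The storage rule amounts to the following.

> **(R)** The stored paths to $v$ are $m$ cheapest among the paths to $v$ generated so far, or all of them if there are fewer than $m$.

Eviction is the replacement rule that FMD give for general admissible heuristics, in their Section 3.1 and in the proof of their Proposition 1. Their revised pseudocode also mentions discarding a subtree, which we read as the descendants of the evicted path. That step is unnecessary, and their proofs do not analyze it. Appendix A shows that the theorem holds with it as well.

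For consistent heuristics, FMD's Algorithm 5 omits eviction and keeps the first $m$ paths generated. This makes no difference on trees, but on graphs it is incorrect. Take $h=0$ and a goal $t$, with arcs $s\to a_j\to t$ of costs $1,3$ for $j=1,\dots,m$, and arcs $s\to b\to t$ of costs $2,1$. The $m$ solutions of cost 4 are generated first, so the optimal solution, of cost 3, is discarded. The theorem must therefore be read with eviction in force. The same example shows that the $i^{th}$ path "found" to a node must mean the $i^{th}$ selected, as it does in FMD's Theorem 10.

### 3.2 Properties of m-A*

**THEOREM 1** (FMD, Theorem 4). *For every $m\ge1$, every admissible heuristic and every way of breaking ties, the following hold.*

1. *Soundness and completeness: m-A\* halts after outputting $m$ distinct solutions, of costs $C^*_1,\dots,C^*_m$ in this order.*
2. *Optimal efficiency: if $h$ is consistent, every search algorithm that is guaranteed to return $m$ best solutions, run on $G$ with $h$, expands all surely expanded nodes.*
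3. *Node expansions: if $h$ is consistent, the $i^{th}$ path selected to a node is an $i^{th}$ cheapest path to it, and no node is expanded more than $m$ times.*
4. *Dominance: if $h_1\le h_2$, every node surely expanded under $h_2$ is expanded by m-A\* under $h_1$. If $h_1<h_2$ at all non-goal nodes, the same is true of every node expanded under $h_2$.*

Say that a set of paths *covers* a path $P$ to $v$ if it contains either $P$ itself or $m$ paths to $v$ of cost at most $g(P)$. At the start of an iteration, when the loop condition is tested, let $\lambda$ be the least $f$-value in OPEN, with $\lambda=\infty$ if OPEN is empty.

**LEMMA 1** (covering). *At the start of any iteration, the paths selected so far cover every path $P$ with $F(P)<\lambda$.*

*Proof.* We use induction on the length of $P$. First, the *generated* paths cover $P$. This is clear for the trivial path. If $P=P'e$, then selected paths cover $P'$ by induction, and their extensions by $e$ have been generated and cover $P$. By (R), the *stored* paths therefore cover $P$. The stored paths that do so have $f\le f(P)<\lambda$, so they are not in OPEN. Hence they have been *selected*. □

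#### 3.2.1 Soundness and Completeness

*Proof of Property 1.* At the start of an iteration fewer than $m$ solutions have been selected, so the selected paths can cover a solution only by containing it. Lemma 1 and (1) thus show that

$$\text{every solution of cost less than $\lambda$ has already been output.}\tag{2}$$

A solution has cost $\lambda$ when it is selected. By (2), each output is therefore a cheapest solution not yet output, and the $i^{th}$ output costs $C^*_i$. Since fewer than $m$ solutions have been output, (2) also gives

$$\lambda\le C^*_m.\tag{3}$$

In particular, OPEN does not become empty before the $m^{th}$ output.

It remains to see that the run is finite. By (3), selected paths cost at most $C^*_m$, so they lie in a fixed finite subgraph. None visits a node $m+1$ times: the prefix ending at that visit would be generated after $m$ of its own prefixes to the same node, none costlier, and would be rejected by (R). So only finitely many paths can be selected. □

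#### 3.2.2 The Impact of the Heuristic

*Proof of Property 4.* In the last iteration $\lambda=C^*_m$. By Lemma 1, m-A* therefore expands every surely expanded node. It suffices to show that the nodes in question are surely expanded under $h_1$.

Let $F_j$ denote $F$ under $h_j$. If $h_1\le h_2$, then $F_2(P)<C^*_m$ implies $F_1(P)<C^*_m$, which proves the first claim. Now let $h_1<h_2$ at non-goal nodes, and let $P$ be a path to a non-goal node that is selected under $h_2$. All its prefixes were selected too, so (3) gives $F_1(P)<F_2(P)\le C^*_m$. □

#### 3.2.3 m-A* with a Consistent Heuristic

*Proof of Property 3.* Suppose a path $Q$ to $v$ is being selected, and let $P$ be a strictly cheaper path to $v$. By (1), $F(P)=f(P)<f(Q)=\lambda$, so the paths selected earlier cover $P$. They cannot include $m$ paths to $v$ cheaper than $Q$, for then $Q$ would not be stored, by (R). Hence they include $P$.

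Each selection at $v$ thus takes a cheapest path to $v$ not yet selected, which is the first claim. Moreover $Q$ is never evicted, because every cheaper path to $v$ has already been generated. All selected paths to $v$ therefore remain stored, and there are at most $m$ of them. □

Property 2 is meant in the model of Dechter and Pearl (1985), which FMD also use. A competing algorithm $B$ starts from $s$ and learns the graph only by expanding nodes. An expansion reveals the node's outgoing arcs, their costs, and the heuristic value and goal status of each successor. We need $B$ to be correct only on instances with consistent heuristics. If $B$ is randomized, fix its random choices.

*Proof of Property 2.* Suppose $B$ does not expand a non-goal node $v$ reached by a path $P$ with $F(P)<C^*_m$. Choose $0<\varepsilon<C^*_m-f(P)$. Add a new goal $t$, with $h(t)=0$, and an arc from $v$ to $t$ of cost $h(v)+\varepsilon$. The heuristic remains consistent.

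Only an expansion of $v$ could reveal the change, so $B$ returns the same solutions as before. One of them costs $C^*_m$, while the new solution, of cost $f(P)+\varepsilon<C^*_m$, is missing. This contradicts the guarantee on $B$. □

This completes the proof of Theorem 1.

## 4. Related Work

A* is due to Hart, Nilsson and Raphael (1968). Algorithm m-A* and its four properties were presented by Dechter, Flerova and Marinescu (2012) and developed in FMD. The second sentence of Property 4 corresponds to FMD's Proposition 5, without its assumption of a common tie-breaking rule.

Using the maximum of $f$ along a path is an idea we take from Dechter and Pearl (1985). The added goal in the proof of Property 2 is also theirs, and FMD adapted it to the $m$-best task. We claim no novelty for that step.

The fact that $m$ good paths to a node extend to $m$ good paths to a successor is the classical basis of labeling methods for ranking paths (e.g., Guerriero, Musmanno, Lacagnina, & Pecorella, 2001; Mohri, 2002). It also underlies best-first searches that cap the number of expansions per node, such as that of Mohri and Riley (2002). The MS-JPS (2026) proof applies it arc by arc, and is the nearest precedent we know for the inductive step of Lemma 1.

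An expansion cap cannot yield Property 1 for all admissible heuristics. For $m=1$ it is A* without reopening, which can return a suboptimal solution when $h$ is inconsistent. Our simplification comes from using (R) and stating the lemma relative to the current minimum of OPEN. There is then no unpruned search to analyze first, no first discarded prefix to locate, and no separate induction on the number of expansions of a node.

## 5. Conclusion

The three properties that describe the run of m-A* follow from one induction: a path covered by generated paths is covered by stored ones, and below the minimum of OPEN these have been selected. The remaining property, which concerns competing algorithms, needs only one added arc.

## Appendix A. Deleting the Descendants of an Evicted Path

Section 3 does not depend on this appendix. Here we show that Theorem 1 survives if each eviction also *deletes* all stored proper extensions of the evicted path. Call a path *dropped* if it is rejected or evicted, as opposed to deleted.

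With a consistent heuristic, Algorithm 1 never evicts a selected path, so there is nothing to delete and Properties 2 and 3 are unaffected. In general, an evicted path is costlier than its replacement and so is not a prefix of it. The stored set therefore stays closed under prefixes, which ensures that an $(m+1)^{th}$ visit to a node is still rejected. That was the only direct use of (R) in Properties 1 and 4, so it suffices to prove Lemma 1 again.

Fix $\lambda$ as in the lemma and call a path *low* if its $f$-value is less than $\lambda$. Cut off the run at the first iteration that starts with no low path in OPEN, and let $Y$ be the set of low paths then stored. All members of $Y$ have been selected. All paths selected so far are low, so $Y$ is prefix-closed. The trivial path is never evicted, so it lies in $Y$ if it is low. Furthermore:

> **(A)** If $P'\in Y$ and $P'e$ is low but not in $Y$, then $P'e$ was dropped.

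Indeed, $P'e$ was generated, and an eviction that deleted it would have removed $P'$ as well.

**LEMMA 2.** *If a low path $D$ to $v$ was dropped, then $Y$ contains $m$ paths to $v$ of cost at most $g(D)$.*

*Proof.* Let $D$ be the last counterexample to be dropped. Form $X$ from the low paths stored just before that drop, with one change: if $D$ is evicted by $D'$, replace the prefix $D$ by $D'$ wherever it occurs. Then $X$ is a prefix-closed set of low paths. It has at most $m$ paths to any node, and $m$ paths to $v$ of cost at most $g(D)$. Just after the drop, $X$ contains all stored low paths, and none of its members has been dropped.

Let $\sigma$ be a possibly empty sequence of consecutive arcs ending at $v$. A path $Z$ *fits* $\sigma$ if $Z\sigma$ is a path to $v$ of cost at most $g(D)$ whose prefixes from $Z$ onward are low. Any no costlier path to the same node as $Z$ then fits too. Call $\sigma$ *full* if $m$ members of $Y$ fit it. By the choice of $D$, if a path that fits $\sigma$ is dropped after $D$, then $\sigma$ is full.

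Let $W\in X\setminus Y$ be a path to $v$ of cost at most $g(D)$. Its shortest prefix outside $Y$ was dropped, by (A), and this happened after $D$ because that prefix lies in $X$. So $W$ has a full suffix. Write $W=Z\sigma$ with $\sigma$ the shortest full suffix. Then $Z$ fits $\sigma$, and $Z\in X\setminus Y$ by prefix closure.

Fix such a $\sigma$. It is fitted by $m$ members of $Y$ and at most $m$ members of $X$, hence by at least as many members of $Y\setminus X$ as of $X\setminus Y$. Let $Z'\in Y\setminus X$ fit $\sigma$. Then $Z'\sigma\notin X$, and $Z'$ was generated after the drop of $D$. Also $Z'\sigma\in Y$. Otherwise, by (A), a proper extension of $Z'$ along $\sigma$ was dropped after $D$, which would make a shorter suffix of $\sigma$ full.

Thus, among paths to $v$ of cost at most $g(D)$ with shortest full suffix $\sigma$, at least as many lie in $Y\setminus X$ as in $X\setminus Y$. Summing over $\sigma$ shows that $Y$ has at least as many paths to $v$ of cost at most $g(D)$ as $X$ has, namely $m$. This contradicts the choice of $D$. □

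*Proof of Lemma 1 with deletion.* We show by induction on length that $Y$ covers every $P$ with $F(P)<\lambda$. If $P$ is trivial, it lies in $Y$. If $P=P'e$, extend by $e$ the members of $Y$ that cover $P'$. These extensions are low and cover $P$. Either they all lie in $Y$, or one of them was dropped, by (A), and Lemma 2 shows that $Y$ covers $P$. □
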